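\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{remark}[theorem]{Remark}

\title{The Complexity of Buffer Sizing in Acyclic Continuous Supply Chain Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider acyclic continuous supply chain networks with a single product. A processor cannot idle while its queue is nonempty, and the only control is the allocation of flow at the nodes. Han, Friesz and Yao optimize such networks under buffer constraints by a mixed integer program (MIP) with one binary variable per processor and time step. We determine the complexity of approximating the smallest common buffer size, for piecewise constant inflows and rational data written in binary. The MIP is shown to converge at first order on grids aligned with the data. For a network with $m$ processors, approximation within any factor between $1+\varepsilon$ and $m^{1-\varepsilon}$ is NEXP-complete. It follows, with no unproved hypothesis, that no linear MIP constructible in polynomial time guarantees such a factor. For balanced networks, whose throughput times are differences of node potentials, a linear program gives the factor $m$, the factor $m^{1-\varepsilon}$ is NP-hard, and factors between $1+\varepsilon$ and $m^c$ are PSPACE-complete for some $c>0$. Finally, we exhibit a network with six processors and integer data whose optimal buffer size is $10-\sqrt{21}$ and whose optimal controls all switch infinitely often.
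\end{abstract}

\section{Introduction}
\subsection{Modeling overview}
A production system that handles many parts can be described by flows and queues rather than by individual events. A conservation law for a chain of processors was derived in \cite{ADR}, and it was extended in \cite{GHK} to networks with a queue in front of each processor. In this model a processor works at full capacity whenever parts are waiting. The manager decides where parts go, but cannot order them to be held back.

This rule matters most when buffers are finite. To protect a downstream buffer, parts must be stored upstream, and they stay there only as long as the upstream processor is kept saturated. Storage in one place therefore commits flow in other places, and the set of admissible flows is not convex. We study the first question that any finite-buffer optimization has to answer: how large must the buffers be for the given inflows to be processed at all?

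\subsection{Solution techniques}
The standard approach is to discretize time and solve a mixed integer program (MIP). This was done with finite differences in \cite{FGHKM}. Han, Friesz and Yao \cite{HFY} used the Lax formula to remove the spatial grid, and added buffer constraints to the resulting MIP. They proved an error estimate for a single processor and observed nearly linear solution times on a test network. Under suitable assumptions on the objective, a program of this kind can be replaced by a linear one \cite{FGHKiM}. Sufficient conditions for the convergence of discretized mixed integer control problems, including a stability assumption on the feasible set, are given in \cite{HS}.

It is natural to ask whether the time grid can be removed as well. For classical flows over time it often can. Maximum flows and quickest transshipments are computable in polynomial time although the time-expanded network is exponentially large \cite{FF,HT}. Several NP-hard variants admit approximation schemes on grids of polynomial size \cite{FS}.

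We show that nothing of this kind is possible for buffer sizing. Let $C^*$ be the smallest common buffer size and $m$ the number of processors. Throughout, networks are acyclic, inflow rates are step functions of bounded support, data are rational and written in binary, and $0<\varepsilon<1$ is fixed. Our results are as follows.

\begin{enumerate}
\item On grids aligned with the data, the MIP of \cite{HFY} determines $C^*$ up to an explicit error of first order in the time step (Theorem \ref{thmconv}).

\item Approximating $C^*$ within any factor between $1+\varepsilon$ and $m^{1-\varepsilon}$ is NEXP-complete (Theorem \ref{thmmain}). Hence no linear MIP that guarantees such a factor can be constructed in time $2^{\ell^\delta}$, where $\ell$ is the length of the input and $\delta>0$ depends on $\varepsilon$ (Corollary \ref{cormip}). This is the main result. It is unconditional and applies to every formulation, whether or not it uses a time grid.

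\item For balanced networks, which include layered networks with one throughput time per layer, a linear program gives the factor $m$ (Theorem \ref{thmlp}). The factor $m^{1-\varepsilon}$ is NP-hard on this class (Theorem \ref{thmmain}).

\item For balanced networks the factor $1+\varepsilon$ is attainable in polynomial space. For some $c>0$ the factor $m^c$ is PSPACE-hard, already with three echelons and unit throughput times (Theorems \ref{thmlp} and \ref{thmthree}).

\item There is a network with six processors and integer data for which $C^*$ is irrational, so that no rational linear MIP of any size is exact (Theorem \ref{thmex}).
\end{enumerate}

Section \ref{secmodel} describes the model. The upper bounds are proved in Section \ref{secupper} and the lower bounds in Section \ref{seclower}. Section \ref{secex} contains the example.

\section{Supply chain network model}\label{secmodel}
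We use the formulation by cumulative curves from \cite{HFY}.

\begin{definition}{\bf (Network and data)}
A network is an acyclic directed graph $G(\mathcal A,\mathcal V)$, possibly with parallel arcs, and $m=|\mathcal A|$. Each arc $e$ is a processor with capacity $\mu^e>0$, throughput time $T^e\geq0$, and a queue at its upstream end. The arcs entering and leaving a node $v$ form the sets $\mathcal I^v$ and $\mathcal O^v$. A node with $\mathcal O^v=\emptyset$ is a sink. Every other node has a cumulative external inflow $X^v(t)$, whose derivative is a nonnegative step function of bounded support. All data are rational, and $\ell$ denotes the length of their binary encoding.
\end{definition}

Let $Q^e(t)$ and $U^e(t)$ be the amounts that have entered and left the queue of $e$ by time $t$. These functions are continuous and nondecreasing on $\mathbb R$, and they vanish before the inflows begin. The queue size is $q^e=Q^e-U^e$. At each node other than a sink,
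\begin{equation}\label{cons}
\sum_{e\in\mathcal O^v}Q^e(t)~=~X^v(t)+\sum_{e\in\mathcal I^v}U^e(t-T^e).
\end{equation}
The queue dynamics are given by the Lax formula
\begin{equation}\label{lax}
U^e(t)~=~(\Lambda^eQ^e)(t)~\doteq~\inf_{\tau\leq t}\big\{Q^e(\tau)+\mu^e(t-\tau)\big\}.
\end{equation}
Thus a processor releases at rate $\mu^e$ while its queue is nonempty, and at its arrival rate almost everywhere else. Choosing the curves $Q^e$ subject to \eqref{cons} is equivalent to choosing measurable allocation rates at the nodes.

\begin{definition}{\bf (Buffer sizing)}
A flow is a family $(Q^e,U^e)$ satisfying \eqref{cons} and \eqref{lax}. Its peak is $\max_{e,t}q^e(t)$, and $C^*$ is the smallest peak of a flow. To approximate $C^*$ within a factor $r$ means to compute a number in $[C^*,rC^*]$. The corresponding gap problem is to distinguish $C^*\leq C$ from $C^*>rC$, for a given rational $C>0$.
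\end{definition}

If $M$ is the total inflow, every flow leaves the network within time $\sum_e(T^e+M/\mu^e)$ after the inflows stop. The problem therefore has a finite horizon, and the minimum is attained by the Arzel\`a--Ascoli theorem. On this horizon, the optimization problem of \cite{HFY} with common buffer capacity $C$ is feasible exactly when $C\geq C^*$.

Given numbers $\pi(v)$, we may shift the clock at each node $v$ by $\pi(v)$. This leaves $C^*$ unchanged and replaces the throughput time of an arc from $u$ to $v$ by $T^e-\pi(v)+\pi(u)$. A network is called {\it balanced} if some shift makes all throughput times zero.

\begin{remark}
Conversely, because the graph is acyclic, a shift can make all throughput times positive. The zero throughput times used below are therefore only a notational convenience. We also use processors whose capacity is at least their largest possible arrival rate. They never have a queue, and we call them conveyors.
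\end{remark}

\section{Variational estimates}\label{secupper}
\subsection{Removing idle time}
A {\it relaxed flow} is defined like a flow, except that \eqref{lax} is replaced by the requirements that $U^e\leq Q^e$ and that $U^e$ be $\mu^e$-Lipschitz. Processors may now idle, and $U^e\leq\Lambda^eQ^e$.

Suppose that $h>0$ divides all throughput times and all break points of the inflows. Restricting $t$ and $\tau$ to $h\mathbb Z$ in these definitions gives {\it grid flows}, {\it relaxed grid flows} and an operator $\Lambda^e_h$. The grid version of \eqref{lax} is equivalent to
\begin{equation}\label{rec}
U^e(t+h)~=~\min\big\{Q^e(t+h),~U^e(t)+\mu^eh\big\}.
\end{equation}
The MIP of \cite{HFY} describes the grid flows, with one binary variable for each of these minima. Let $C_h$ be the smallest peak of a grid flow.

Let $\Pi^e$ be the number of directed paths whose last arc is $e$. Put $\Pi=\max_e\Pi^e\leq2^m$ and $\bar\mu=\max_e\mu^e$. The next lemma routes parts by their position in the arrival sequence instead of their arrival time. The resulting monotonicity is a familiar tool for Jackson networks \cite{BF}.

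\begin{lemma}\label{lemroute}{\bf (Routing by counts)}
For every relaxed flow $(Q,U)$ there is a flow $(\tilde Q,\tilde U)$ with $\tilde U^e\geq U^e$ for all $e$. If $\Lambda^eQ^e-U^e\leq\eta$ for all $e$, this flow also satisfies $\tilde q^e\leq q^e+\Pi\eta$. The same statements hold on the grid.
\end{lemma}
\begin{proof}
Let $N^v$ denote either side of \eqref{cons}. Since the curves $Q^e$, $e\in\mathcal O^v$, are nondecreasing, we can write $Q^e=R^e\circ N^v$, where the functions $R^e$ are nondecreasing on the range of $N^v$ and sum to the identity. Extend them to $[0,\infty)$ by interpolating linearly across gaps in the range, and by assigning everything beyond the range to one arc. Each $R^e$ is then $1$-Lipschitz.

Proceeding in topological order, define
\[
\tilde N^v(t)=X^v(t)+\sum_{e\in\mathcal I^v}\tilde U^e(t-T^e),\qquad
\tilde Q^e=R^e\circ\tilde N^v,\qquad \tilde U^e=\Lambda^e\tilde Q^e .
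\]
This is a flow. All the operations preserve order and $U^e\leq\Lambda^eQ^e$, so by induction $\tilde Q^e\geq Q^e$ and $\tilde U^e\geq U^e$.

Put $d^e=\sup(\tilde U^e-U^e)$. The operator $\Lambda^e$ is nonexpansive in the supremum norm. Hence, for $e\in\mathcal O^v$,
\[
d^e~\leq~\eta+\sup(\tilde Q^e-Q^e)~\leq~\eta+\sum_{\bar e\in\mathcal I^v}d^{\bar e}.
\]
Since $\Pi^e=1+\sum_{\bar e\in\mathcal I^v}\Pi^{\bar e}$, the right hand side is at most $\Pi^e\eta$ by induction. Finally, $\tilde q^e-q^e\leq\tilde Q^e-Q^e$. The proof on the grid is identical.
\end{proof}

\subsection{Convergence of the mixed integer program}

\begin{theorem}\label{thmconv}{\bf (Error estimate)}
If $h$ divides all throughput times and all break points of the inflows, then $|C_h-C^*|\leq\Pi\bar\mu h$.
\end{theorem}
\begin{proof}
Sampling a flow gives a relaxed grid flow with no larger peak. Moving the minimizer in \eqref{lax} down to a grid point shows that $\Lambda^e_hQ^e\leq U^e+\mu^eh$ on the grid. By Lemma \ref{lemroute}, $C_h\leq C^*+\Pi\bar\mu h$.

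Conversely, linear interpolation of a grid flow gives a relaxed flow with the same peak. If $t'$ is the last grid point not exceeding $t$, then
\[
(\Lambda^eQ^e)(t)~\leq~(\Lambda^e_hQ^e)(t')+\mu^eh~=~U^e(t')+\mu^eh~\leq~U^e(t)+\mu^eh .
\]
By Lemma \ref{lemroute}, $C^*\leq C_h+\Pi\bar\mu h$.
\end{proof}

\subsection{Balanced networks}
Let $C_{LP}$ be the smallest peak of a relaxed flow.

\begin{theorem}\label{thmlp}{\bf (Algorithms for balanced networks)}
For a balanced network, $C_{LP}$ is computable in polynomial time and
\[
C_{LP}~\leq~C^*~\leq~m\,C_{LP}.
\]
Moreover, $C^*$ can be approximated within $1+\varepsilon$ in polynomial space.
\end{theorem}
\begin{proof}
Shift all throughput times to zero. Interpolate a relaxed flow linearly between the break points of the inflows, and keep it constant after the last one. The result is a relaxed flow with no larger peak. So $C_{LP}$ is the value of a linear program whose variables are the values at these break points.

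Every flow is a relaxed flow, which gives the first inequality. Summing \eqref{cons} over the nodes gives
\[
\sum_eq^e(t)~=~\sum_vX^v(t)-\sum_{e\text{ enters a sink}}U^e(t).
\]
Apply Lemma \ref{lemroute} to an optimal relaxed flow. Since $\tilde U\geq U$, we obtain $\sum_e\tilde q^e(t)\leq\sum_eq^e(t)\leq mC_{LP}$. This proves the second inequality.

For the last claim, change units so that all data are integers. If $C_{LP}=0$ then $C^*=0$. Otherwise $C^*\geq C_{LP}\geq2^{-\mathrm{poly}(\ell)}$. By Theorem \ref{thmconv} and bisection, it suffices to decide whether $C_h\leq kh$, where $k$ and $1/h$ are integers with polynomially many digits.

By \eqref{rec}, in each step each processor either ends with an empty queue or releases $\mu^eh$. Once these alternatives are fixed, the queues and the increments of $Q^e$ and $U^e$ solve a static network flow problem whose supplies and bounds lie in $h\mathbb Z$. If this problem is feasible, it has a solution in $h\mathbb Z$. A nondeterministic machine can guess such a solution one step at a time, storing only the current step and a counter. This takes polynomial space, and Savitch's theorem removes the nondeterminism.
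\end{proof}

\section{Hardness of buffer sizing}\label{seclower}
\subsection{A selection problem}
We first isolate the combinatorial problem that the network will encode. The use of time-shifted copies of a constraint to describe a very large instance goes back to work on periodic problems \cite{Orlin,MHRS}.

\begin{definition}{\bf (Selection problem)}
An instance consists of a set of options partitioned into nonempty groups, an integer $k\geq0$ in unary, and lists of conflicts and bans. There are $2^k$ rounds, numbered from $0$. A selection picks one option from each group in each round. A conflict $(a,b,w)$, with an integer $w\geq0$ in binary, forbids picking $a$ in a round $g$ and $b$ in round $g+w$, for every $g$. A ban $(a,g_1,g_2)$ forbids picking $a$ in the rounds $g_1,\dots,g_2$. The question is whether some selection respects all conflicts and bans.
\end{definition}

We use the NEXP-completeness of the following tiling problem; see \cite{vEB}. One is given a set $\Sigma$ of tiles, horizontal and vertical compatibility relations on $\Sigma$, a tile $a_0$, and an integer $j$ in unary. The question is whether the $2^j\times2^j$ square has a compatible tiling with $a_0$ at position $(0,0)$.

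\begin{lemma}\label{lemsel}
The selection problem is NEXP-hard. It is NP-hard when $k=0$ and all offsets $w$ are zero.
\end{lemma}
\begin{proof}
For the second claim, take a 3-SAT formula. Make each clause a group whose options are its literal occurrences, and let complementary occurrences conflict.

For the first claim, put $W=2^j$ and $k=2j$, and identify position $(x,y)$ with round $x+Wy$. Use a single group $\Sigma\times\{0,1\}$, and call the second coordinate the mark. Ban every option except $(a_0,1)$ in round $0$, and ban the mark $1$ in rounds $1,\dots,W-1$. At offset $W$, forbid pairs whose marks differ or whose tiles are vertically incompatible. The mark $1$ then occurs exactly when $x=0$. At offset $1$, forbid horizontally incompatible pairs whose second member has mark $0$. The valid selections are now exactly the required tilings.
\end{proof}

\subsection{Network construction}
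Fix an instance of the selection problem. Let $n\geq2$ be an upper bound for $k$, for the number of options, and for the total number of occurrences of options in conflicts and bans. Let $L\geq8n$ be an integer. Round $g$ will occupy the time interval $[gL,(g+1)L]$. Throughput times are zero unless stated otherwise.

\begin{enumerate}
\item {\it Pulse generators.} Each group has nodes $z_0,\dots,z_k$. Put $\nu_j=2^{k-j}nL$. Node $z_0$ receives external inflow at rate $\nu_0$ during $[0,1]$. Two processors of capacity $\nu_j$ lead from $z_{j-1}$ to $z_j$, with throughput times $0$ and $2^{k-j}L$.

\item {\it Lines.} Each option has a line of $L$ processors in series, all of capacity $n$. A conveyor of capacity $2nL$ leads from the node $z_k$ of its group to the upstream node of each of these $L$ processors.

\item {\it Outlets.} The last node of each line has $n$ outgoing processors of capacity $1$. Each occurrence of the option in a conflict or ban is assigned its own outlet. The other outlets lead to a sink.

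\item {\it Checkers.} Each conflict and each ban has a processor of capacity $1$ leading to the sink. The checker of $(a,b,w)$ is fed by the assigned outlets of $a$ and $b$, with throughput times $wL$ and $0$, respectively. The checker of $(a,g_1,g_2)$ is fed by the assigned outlet of $a$ and by external inflow at rate $1$ during $[g_1L,(g_2+1)L]$.
\end{enumerate}

The network is acyclic, and
\begin{equation}\label{size}
L~\leq~m~\leq~2nL+4n^2~\leq~3nL .
\end{equation}
The lines create the gap. A line can store a large amount in many small queues. However, if any one of these queues is nonempty, all later processors of the line are saturated. So {\it a nonempty line has output rate $n$}, and dividing a pulse among several lines does not weaken their output.

\begin{proposition}\label{propgap}{\bf (Gap)}
If a valid selection exists, then $C^*\leq n$. Otherwise $C^*>L/(13n^2)$.
\end{proposition}
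\begin{proof}
Suppose that a valid selection exists. Split the flow evenly in the generators. No queue forms there, and $z_k$ receives flow at rate $nL$ during $[gL,gL+1]$ for every round $g$. Divide this pulse evenly among the $L$ entrances of the selected line. The $i$th processor of that line releases at rate $n$ during $[gL,gL+i]$, and its queue never exceeds $n$. Thus the line has output rate $n$ during round $g$ and is empty at the end of the round. Send rate $1$ through each of its outlets. Since the selection is valid, no checker ever receives more than rate $1$. Hence $C^*\leq n$.

Now suppose that some flow has peak at most $K=L/(13n^2)$. We extract a valid selection in three steps.

{\it Step 1: the pulses survive.} We claim that the arrivals at $z_j$ form $2^j$ pulses, one for each multiple $t$ of $2^{k-j}L$ in $[0,2^kL)$, and that this pulse
\begin{equation}\label{pulse}
\text{lies in }~[t,~t+1+2K/\nu_j]\quad\text{and has mass at least }~\nu_j-2jK .
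\end{equation}
These intervals have length at most $2$, so they are disjoint. The claim holds for $j=0$. Assume it for $j-1$, and consider the pulses at $z_{j-1}$ in order of time. When a pulse has arrived, each of the two outgoing queues holds at most $K$. Both are therefore empty by time
\[
t+1+2K/\nu_{j-1}+K/\nu_j~=~t+1+2K/\nu_j ,
\]
which is before the next pulse. It follows that each processor takes at most $\nu_j+2K$ from this pulse. The other one then takes at least
\[
\nu_{j-1}-2(j-1)K-(\nu_j+2K)~=~\nu_j-2jK .
\]
Adding the two throughput times proves \eqref{pulse}.

{\it Step 2: each pulse saturates a line.} By \eqref{pulse}, the node $z_k$ receives at least $nL-2nK\geq nL/2$ during $[gL,gL+2]$. Some line of the group receives at least $L/2$ of this amount. Select one such option for round $g$. Its line has output rate at most $n$, so it is nonempty throughout
\[
J_g~=~\big[\,gL+2,~gL+L/(2n)\,\big).
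\]
This interval has length $H=L/(2n)-2\geq L/(4n)$, and during it the line emits exactly $nH$. At the end of $J_g$ the queues of its outlets hold at most $nK$ in total. During $J_g$ each outlet releases at most $H$. Therefore every one of the $n$ outlets releases at least $H-nK$ during $J_g$.

{\it Step 3: the selection is valid.} Suppose that $a$ is selected in round $g$ and $b$ in round $g+w$, for some conflict $(a,b,w)$. Its checker then receives at least $2H-2nK$ during $J_{g+w}$. If a ban is violated in round $g$, its checker receives at least the same amount during $J_g$. In either case the checker releases at most $H$ in that time, so $K\geq H-2nK$. This gives $K\geq H/(3n)\geq L/(12n^2)$, a contradiction.
\end{proof}

\subsection{Time expansion cannot be avoided}
We shall use the fact that feasibility of a linear MIP with rational data belongs to NP \cite{Schrijver}.

\begin{theorem}\label{thmmain}{\bf (Complexity of buffer sizing)}
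Fix $0<\varepsilon<1$. On acyclic networks, the gap problem belongs to NEXP for the factor $1+\varepsilon$ and is NEXP-hard for the factor $m^{1-\varepsilon}$. It is thus NEXP-complete for all factors in between. On balanced networks, the gap problem for the factor $m^{1-\varepsilon}$ is NP-hard, even when all data are integers bounded by a polynomial in $m$.
\end{theorem}
\begin{proof}
Choose an aligned step $h$ with polynomially many digits such that $\Pi\bar\mu h\leq\varepsilon C/2$. By Theorem \ref{thmconv}, testing whether $C_h\leq(1+\varepsilon/2)C$ solves the gap problem. This is a feasibility test for a MIP of exponential size, so the problem belongs to NEXP.

For hardness, take $L=(42n^4)^{\lceil1/\varepsilon\rceil}$. The network can be written down in polynomial time. By \eqref{size}, $m^\varepsilon\geq42n^4$, and hence
\begin{equation}\label{thr}
m^{1-\varepsilon}\,n~\leq~\frac{3nL\cdot n}{42n^4}~=~\frac{L}{14n^2}.
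\end{equation}
Now apply Lemma \ref{lemsel} and Proposition \ref{propgap} with $C=n$. When $k=0$ and all offsets vanish, the network is balanced and its data are polynomially bounded integers.
\end{proof}

\begin{corollary}\label{cormip}{\bf (No compact MIP formulation)}
For every $0<\varepsilon<1$ there is $\delta>0$ with the following property. No algorithm with running time $O(2^{\ell^\delta})$ produces, for every acyclic network, a rational linear MIP whose minimum lies in $[C^*,m^{1-\varepsilon}C^*]$.
\end{corollary}
\begin{proof}
By the nondeterministic time hierarchy theorem \cite{SFM}, some language is accepted in nondeterministic time $O(2^s)$ but not in time $O(2^{\sqrt s})$, where $s$ is the input length. The reduction above maps its instances to networks with $\ell=O(s^b)$, for a constant $b$. Take $\delta<1/(2b)$, and suppose that the algorithm exists. By Proposition \ref{propgap} and \eqref{thr}, an input belongs to the language exactly when the resulting MIP has a feasible point of value at most $L/(14n^2)$. This can be verified nondeterministically in time $2^{O(s^{b\delta})}$, a contradiction.
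\end{proof}

\subsection{Networks with three echelons}
The preceding construction uses long lines and very unequal throughput times. Without either feature the problem is still PSPACE-hard. The difficulty now comes from moving a fixed stock between plants that compete for supplies.

Let $\Gamma$ be an undirected graph with $n$ vertices and edge set $E$, and let $I_0,I_1$ be independent sets. A {\it reconfiguration} is a sequence of independent sets from $I_0$ to $I_1$ in which each step adds or removes one vertex. Let $\omega$ be the maximum, over all reconfigurations, of the smallest size of a set in the sequence. We use the following result, which is stated in \cite{HO} for cliques, that is, for the complementary graph.

\begin{theorem}\label{thmHO}{\bf (Hirahara and Ohsaka \cite{HO})}
There is $c_0>0$ such that approximating $\omega$ within a factor $n^{c_0}$ is PSPACE-hard.
\end{theorem}

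Put $\phi=1/(16n)$ and $F=|E|+n+\phi$. Each vertex $v$ of $\Gamma$ becomes a {\it plant}, which is a processor of capacity $\deg(v)+1$. The plants and one further processor, the {\it bypass}, all feed a single {\it dock} of capacity $F$, which leads to the sink. Suppliers are joined to plants and to the bypass by conveyors. The conveyors and the bypass have capacity $F+1$.

The inflows begin at time $0$ and last for three phases, of lengths $1/\phi$, $2^n/\phi$ and $2$. The suppliers are the following.
\begin{enumerate}
\item Each edge of $\Gamma$ has a supplier of rate $1$, joined to the plants at its two ends.
\item Each vertex $v$ has a private supplier of rate $1$, joined to plant $v$ and to the bypass. It is switched off in the first phase if $v\notin I_0$, and in the third phase if $v\notin I_1$.
\item A roving supplier of rate $\phi$ is joined to all plants and to the bypass.
\item A last supplier, joined only to the bypass, brings the total inflow rate to $F+\phi$ in the first phase and to $F$ in the other two.
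\end{enumerate}
Only the plants and the dock can have queues. The network has three layers, so unit throughput times can be shifted to zero.

\begin{theorem}\label{thmthree}{\bf (Three echelons)}
This network satisfies
\begin{equation}\label{sand}
\frac{3}{4(\omega+1)}~\leq~C^*~\leq~\frac{2}{\omega+1}.
\end{equation}
Consequently, for some $c>0$, approximating $C^*$ within $m^c$ is PSPACE-hard on layered networks with three echelons, unit throughput times and three inflow phases.
\end{theorem}
\begin{proof}
{\it Upper bound.} If the roving supplier always uses the bypass, no plant has a queue and the peak is $1$. This settles the case $\omega=0$.

Let $\omega\geq1$. For an independent set $I$, send all edge and private suppliers adjacent to a plant of $I$ to that plant. Each plant of $I$ then receives exactly its capacity, and keeps whatever queue it has. The other plants receive at most their capacities. In the first phase use $I=I_0$, and divide the roving supply evenly over $I_0$. This builds a stock of total size $1$.

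In the second phase, stock can be moved from $u\in I$ to $v\in I$ at rate $\phi$. To do so, send the roving supply to $v$ and divert rate $\phi$ of the private supply of $u$ to the bypass. At other times the roving supplier uses the bypass. Follow an optimal reconfiguration without repetitions. At each step take $I$ to be the larger of the two consecutive sets, and change the stock from the uniform distribution on the old set to that on the new set. There are fewer than $2^n$ steps, each takes time at most $1/\phi$, and no queue exceeds $1/\omega$. In the third phase hold the stock in $I_1$.

During all three phases the dock receives exactly rate $F$. Afterwards it receives at most $\sum_{v\in I_1}(\deg(v)+1)\leq F$. It therefore has no queue, and $C^*\leq1/\omega\leq2/(\omega+1)$.

{\it Lower bound.} Consider a flow with peak $C\leq1$, and let $S(t)$ be the set of plants whose queue is at least $1/(4n)=4\phi$. We claim that $S(t)$ is independent. A plant's queue grows at rate at most $\phi$. So if $u,v\in S(t)$, both plants are nonempty throughout $(t-4,t]$. If they are adjacent, they share a supplier, and the sum of their queues decreases at rate at least $1-\phi$ on that interval. At time $t-4$ this sum was then at least $4(1-\phi)>2$, which is impossible.

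Let $t'$ and $t''$ be the ends of the first and third phases. A plant whose private supplier is off receives at least $1-\phi$ less than its capacity. Hence $S(t')\subseteq I_0$ and $S(t'')\subseteq I_1$. For $t\in[t',t'']$ the total inflow is $Ft+1$, so the queues sum to at least $1$. The plants outside $S(t)$ hold at most $1/4$ together, and the dock holds at most $C$. Thus
\[
|S(t)|+1~\geq~\frac{3}{4C}.
\]
By continuity of the queues, each $t$ has a neighborhood on which $S(\cdot)\subseteq S(t)$. Cover $[t',t'']$ by finitely many such intervals, and pass through their centers and overlaps. This gives a finite sequence of sets $S(t)$ from $S(t')$ to $S(t'')$ in which any two consecutive sets are nested. Add $I_0$ and $I_1$ at the ends, and fill in single additions and removals. We obtain a reconfiguration showing that $\omega+1\geq3/(4C)$. This proves \eqref{sand}.

Finally, $\omega\geq1$ holds exactly when $I_0$ and $I_1$ are nonempty and lie in one component of the complement of $\Gamma$. This can be tested in polynomial time. In that case, since $m=O(n^2)$, an approximation of $C^*$ within $m^c$ gives one of $\omega$ within $O(n^{2c})$. Theorem \ref{thmHO} applies for any $c<c_0/2$.
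\end{proof}

\subsection{Comparison with existing approaches}
Hardness results for single-commodity flows over time with costs or gains, such as \cite{KW} and the recent \cite{Kam,CCGJMY}, concern convex problems and establish hardness at the level of NP or of counting problems. Higher complexity is known for multiclass queueing networks over an infinite horizon. Optimal stochastic control is EXP-complete \cite{PT}, and stability under buffer priorities is undecidable \cite{GK}. Theorem \ref{thmmain} needs only one product, deterministic dynamics, an acyclic graph and a finite horizon.

Our lower bounds are worst-case statements. The NEXP and PSPACE bounds use exponentially large rates or times, so they do not conflict with the good performance reported in \cite{HFY} on a small network. For bounded depth and polynomially bounded integer data, $\Pi$ is polynomial, and Theorem \ref{thmconv} shows that a MIP of polynomial size achieves any fixed additive accuracy.

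\section{An explicit example}\label{secex}
For one processor with a given inflow that is affine between grid points, the discrete Lax formula is exact when the step divides the throughput time \cite{HFY}. We now show that this exactness can be lost once the routing is optimized.

Take two parallel routes, numbered $0$ and $1$. Route $j$ consists of a conveyor of capacity $5$ from a common origin to a node $a_j$, a plant of capacity $4$ from $a_j$ to $b_j$, and a dock of capacity $3$ from $b_j$ to the sink. All throughput times are zero. During $[-1,0]$ the external inflow rates at $a_1$, $b_1$ and $b_0$ are $9$, $3$ and $7$. At time $0$, therefore, plant $0$ is empty, plant $1$ holds $5$, and each dock holds $4$. During $[0,3]$ the origin receives flow at rate $5$.

\begin{theorem}\label{thmex}{\bf (Irrational optimum and chattering)}
For this network $C^*=10-\sqrt{21}$, and no piecewise constant allocation rate with finitely many pieces is optimal.
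\end{theorem}
\begin{proof}
Consider a flow with peak $C\leq10-\sqrt{21}$. Since $C\geq5$, the number $x=C-4$ lies in $[1,6-\sqrt{21}]$. Let $Z_j(t)$ be the amount released by plant $j$ during $[0,t]$, and put
\[
\sigma_j(t)=x+3t-Z_j(t),\qquad s(t)=5-2x-t .
\]
The queue of dock $j$ is at least $C-\sigma_j$, so $\sigma_j\geq0$. While plant $j$ is nonempty, $\sigma_j$ decreases at rate $1$. On $[0,3]$ the total queue $p$ of the two plants satisfies
\begin{equation}\label{mass}
p~=~s+\sigma_0+\sigma_1 .
\end{equation}
In particular, the plants are never both empty while $s>0$. Note that $s(3)\leq0$.

Set $t_0=0$. If one plant is empty at $t_i$ and $s(t_i)>0$, let $t_{i+1}=t_i+d_i$ be the first later time at which the other plant is empty. Write $p_i=p(t_i)$ and $s_i=s(t_i)$. The constraints $\sigma_j\geq0$ and \eqref{mass} give
\begin{equation}\label{dur}
d_0\leq x<s_0,\qquad d_i\leq p_i-s_i\quad(i\geq1).
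\end{equation}
Suppose that $d_i<s_i$. During $[t_i,t_{i+1}]$ the plant being emptied receives $4d_i-p_i$, so the other plant receives $p_i+d_i$. An arrival rate $f\leq5$ makes a plant's queue grow at rate at most $f/5$. Hence
\begin{equation}\label{step}
p_{i+1}\leq(p_i+d_i)/5,\qquad s_{i+1}=s_i-d_i .
\end{equation}

Let $\kappa=(4+\sqrt{21})/5$, so that $5\kappa^2=8\kappa+1$ and $4/3<\kappa<2$. Put $\Phi_i=p_i-\kappa s_i$. By \eqref{dur} and \eqref{step},
\[
\Phi_1~\leq~\frac{5+x}{5}-\kappa(5-3x)~=~\Big(3\kappa+\frac15\Big)\big(x-6+\sqrt{21}\big)~\leq~0 .
\]
If $i\geq1$ and $\Phi_i\leq0$, then $d_i\leq(\kappa-1)s_i<s_i$, so the sequence continues, and
\[
\Phi_{i+1}~\leq~\frac{2p_i-s_i}{5}-\kappa(2s_i-p_i)~=~\Big(\kappa+\frac25\Big)\Phi_i .
\]
But $\Phi_i\geq-3\kappa$ for every $i$. Hence $\Phi_1=0$, which forces $x=6-\sqrt{21}$. This proves $C^*\geq10-\sqrt{21}$. It also shows that a flow with this peak empties the two plants alternately infinitely often. That is impossible for a piecewise constant allocation with finitely many pieces, since its queues are piecewise affine with finitely many pieces.

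It remains to attain the bound. Let $x=6-\sqrt{21}$, and define the sequences by $d_0=x$, $d_i=p_i-s_i$ for $i\geq1$, and equality in \eqref{step}. For $i\geq1$ we then have $p_i=\kappa s_i$ and $s_{i+1}=(2-\kappa)s_i$. Also $4d_i\geq p_i$ for all $i$, because $4x>5$ and $\kappa>4/3$.

Starting at $t_i$, send all inflow to the nonempty plant for a time $(4d_i-p_i)/5$, and then to the other plant until $t_{i+1}$. This realizes \eqref{step} with equality. For the plant being emptied, $\sigma_j$ decreases to zero at $t_{i+1}$. For the other plant, $\sigma_j$ first increases and then decreases to $p_{i+1}-s_{i+1}>0$. Throughout,
\[
0~\leq~\sigma_j~\leq~p~\leq~\tfrac45(p_i+d_i)~\leq~4+\tfrac45x~<~C .
\]
The docks therefore never run empty, and their queues equal $C-\sigma_j\leq C$. The times $t_i$ converge to $s_0<3$, when both plants are empty. From then on an even split keeps them empty and lets the docks drain.
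\end{proof}

A finite optimal value of a rational linear MIP is rational. In particular, $C_h\neq C^*$ in this example for every aligned grid. The geometric accumulation of switching times resembles Fuller's phenomenon \cite{Fuller}, although here it is caused by the non-idling rule and not by a quadratic cost.

\section{Conclusion}
We have determined the complexity of approximating the smallest common buffer size in an acyclic single-product supply chain network with piecewise constant inflows. The variational MIP converges at first order on aligned grids. Its size can be exponential in the input, and no reformulation constructible in polynomial time exists, even if an error factor $m^{1-\varepsilon}$ is accepted. On balanced networks the factor $m$ obtained by linear programming cannot be improved to $m^{1-\varepsilon}$ in polynomial time unless P equals NP, and accurate approximation is PSPACE-complete.

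Two questions are left open. The first is to find the largest exponent $c$ in Theorem \ref{thmthree}. The second is whether $C^*$, which can be computed to any precision, can also be compared exactly with a given positive rational number.

\end{document}
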